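# A short proof of the essential rate for spherical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao, and Xu (2011) showed that, for a suitable analytic, strictly increasing, sigmoidal activation function, networks with $n$ neurons approximate the Sobolev class $W_{2r}^2$ on $\mathbf S^d$ at the exact rate $n^{-2r/(d-1)}$, and that no activation function does better. We give a short, self-contained proof. The lower bound comes from one averaging step and a count of monomials, with no real algebraic geometry. The upper bound is attained by the distribution function of an explicit mixture of Gaussians.

*Keywords:* Neural networks; Spherical harmonics; Essential rate; Moment method

## 1. Introduction

Feed-forward neural networks with one hidden layer are dense in the continuous functions on a compact set under very mild conditions on the activation function (Cybenko, 1989; Leshno, Lin, Pinkus, & Schocken, 1993). Once density is known, one asks how fast the error decays with the number of neurons. When upper and lower bounds of the same order are available, that order is called the essential rate.

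On the Euclidean ball, Maiorov (1999) found the essential rate for approximating Sobolev classes by sums of ridge functions, and Maiorov and Pinkus (1999) constructed an activation function that attains it. Maiorov's lower bound counts the sign patterns of a polynomial manifold, and rests on the estimates of Warren (1968) in real algebraic geometry. The extension by Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024) builds on the same method. The ball also admits lower bounds through radial target functions (Konovalov, Leviatan, & Maiorov, 2008). That route has no direct counterpart on the sphere, where a function of the distance to a point is itself a ridge function.

Let $\mathbf S^d$ be the unit sphere of $\mathbf R^{d+1}$, $d\ge2$. Lin, Cao, and Xu (2011) studied the class $\Phi_{\phi,n}$ of spherical neural networks (SNNs)

$$
x\mapsto\sum_{i=1}^n c_i\,\phi(\langle w_i,x\rangle+\theta_i),\qquad x\in\mathbf S^d,\quad w_i\in\mathbf R^{d+1},\quad c_i,\theta_i\in\mathbf R. \tag{1.1}
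$$

Their main theorem says that the essential rate on $W_{2r}^2$ is $n^{-2r/(d-1)}$. Its proof imports the two hardest steps: the activation function of Maiorov and Pinkus, and Maiorov's lemma on polynomial manifolds.

In this paper we prove the theorem without either result. For the lower bound, we raise the inner product of a network with a random spherical polynomial to a high power $t$. As the network varies, these powers span a linear space of dimension at most $K^t$, where $K$ depends only on $d$. Averaging then yields one polynomial that is poorly correlated with all networks at once. For the upper bound, we use a series of Gaussians on which translation acts by shifting the coefficients.

Both devices have precedents. Barvinok (2002) bounded maxima on group orbits by moments and the dimension of a span of tensor powers, and Harrow (2013, Section 3) used high moments in place of nets in quantum information theory. Lemma 4.1 is a version of their idea. We know of no earlier use of it to replace sign counting in lower bounds for ridge functions or networks. Storing a dense family of functions in the translates of one function goes back to Birkhoff (1929). For activation functions this idea is due to Maiorov and Pinkus (1999); see Guliyev and Ismailov (2018) for an algorithmic, almost monotone variant. Our contribution on this side is the construction (3.1), for which analyticity and monotonicity are immediate.

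Section 2 collects the textbook facts on spherical harmonics that we need and proves a representation lemma. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them into the main theorem and compares the proof with the earlier one.

All functions are real-valued. The letter $C$ denotes positive constants that depend at most on $d$ and $r$ and may change from line to line. We write $A\sim B$ if $C^{-1}A\le B\le CA$.

## 2. Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Those of $L^2=L^2(\mathbf S^d)$ are written $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. For subsets $W,U$ of a normed space $X$, put

$$
\operatorname{dist}(f,U,X):=\inf_{g\in U}\|f-g\|_X,\qquad \operatorname{dist}(W,U,X):=\sup_{f\in W}\operatorname{dist}(f,U,X).
$$

The following facts on spherical harmonics can be found in Müller (1966). Let $\mathbf H_k$ be the space of homogeneous harmonic polynomials of degree $k$ on $\mathbf R^{d+1}$, identified with their restrictions to $\mathbf S^d$. Then $L^2$ is the orthogonal sum of the $\mathbf H_k$, and $\Pi_s^d=\bigoplus_{k\le s}\mathbf H_k$ is the space of spherical polynomials of degree at most $s$. The dimension $d_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}$ of $\mathbf H_k$ increases with $k$ and satisfies

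$$
\frac{(k+1)^{d-1}}{(d-1)!}\le d_k\le2(k+1)^{d-1}. \tag{2.1}
$$

Fix an orthonormal basis $Y_{k,1},\dots,Y_{k,d_k}$ of $\mathbf H_k$. The addition formula says that there is a univariate polynomial $Z_k$ with

$$
\sum_{l=1}^{d_k}Y_{k,l}(a)Y_{k,l}(x)=Z_k(\langle a,x\rangle),\qquad a,x\in\mathbf S^d. \tag{2.2}
$$

If $\rho\in L^2[-1,1]$ and $a\in\mathbf S^d$, then $\rho(\langle a,\cdot\rangle)\in L^2$, because $d\ge2$. The Funk–Hecke formula says that there are numbers $B(\rho,k)$ with

$$
\big\langle\rho(\langle a,\cdot\rangle),Y\big\rangle_2=B(\rho,k)\,Y(a),\qquad a\in\mathbf S^d,\quad Y\in\mathbf H_k. \tag{2.3}
$$

The Laplace–Beltrami operator $\Delta$ acts on $\mathbf H_k$ as multiplication by $-\lambda_k$, where $\lambda_k=k(k+d-1)$. Let $f_k$ be the component of $f$ in $\mathbf H_k$. For real $r\ge0$, the Sobolev class is

$$
W_{2r}^2:=\Big\{f\in L^2:\ \sum_{k\ge1}\lambda_k^{2r}\|f_k\|_2^2\le1\Big\}.
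$$

For a positive integer $r$, this is the condition $\|\Delta^rf\|_2\le1$. By Parseval's identity,

$$
\operatorname{dist}(W_{2r}^2,\Pi_s^d,L^2)=\lambda_{s+1}^{-r}\sim(s+1)^{-2r}, \tag{2.4}
$$

and the supremum is attained at $\lambda_{s+1}^{-r}Y_{s+1,1}$.

The next representation appears in Lin et al. (2011). We prove it by the classical determinant argument for fundamental systems of points.

**Lemma 2.1.** *Let $s\ge0$ and $N=d_s$. There are $a_1,\dots,a_N\in\mathbf S^d$ such that every $P\in\Pi_s^d$ has the form $P(x)=\sum_{i=1}^N\rho_i(\langle a_i,x\rangle)$ with univariate polynomials $\rho_i$.*

**Proof.** For $k\le s$, the determinant $\det(Y_{k,l}(a_i))_{i,l=1}^{d_k}$ is a polynomial in $(a_1,\dots,a_N)\in(\mathbf R^{d+1})^N$. It is not the zero polynomial, since the $Y_{k,l}$ are linearly independent. Hence we can choose nonzero $a_1,\dots,a_N$ at which none of these $s+1$ determinants vanishes, and by homogeneity we may take $|a_i|=1$. By (2.2), the functions $Z_k(\langle a_i,\cdot\rangle)$, $i\le d_k$, then form a basis of $\mathbf H_k$ for each $k\le s$. Expand $P$ in these bases and collect the terms with the same $i$. □

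## 3. Upper bound of approximation

Write all finite strings of rational numbers from $[0,1]$ one after another, obtaining a sequence $q_1,q_2,\dots$. Put $q_j=0$ for $j\le0$, and define

$$
G_j(u):=2^{-j}e^{-(u-j)^2},\qquad \psi:=\sum_{j\in\mathbf Z}q_jG_j,\qquad \phi_*(u):=\frac{\int_{-\infty}^u\psi}{\int_{-\infty}^{\infty}\psi}. \tag{3.1}
$$

Since $|G_j(z)|\le2^{-j}e^{(\operatorname{Im}z)^2}$ for complex $z$, the function $\psi$ is entire. On $\mathbf R$ it is positive and integrable. Thus $\phi_*$ is analytic and strictly increasing. It is also sigmoidal, that is, it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

**Lemma 3.1.** *For every univariate polynomial $\rho$ and every $\varepsilon>0$, there are real numbers $c_0,c_1,c_2$ and integers $J_1,J_2$ such that*

$$
|\rho(u)-c_0-c_1\phi_*(u+J_1)-c_2\phi_*(u+J_2)|\le\varepsilon,\qquad u\in[-1,1]. \tag{3.2}
$$

**Proof.** All norms and limits are taken in $C[-1,1]$. We have $\sum_{j\in\mathbf Z}\|G_j\|<\infty$, and for every integer $J$,

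$$
2^J\psi(\cdot+J)=\sum_{j\in\mathbf Z}q_{J+j}G_j .
$$

Let $(b_j)_{j\in\mathbf Z}$ be a finitely supported sequence in $[0,1]$. For each $M\in\mathbf N$ there is a $J$ with $|q_{J+j}-b_j|\le1/M$ for all $|j|\le M$. For this $J$,

$$
\Big\|2^J\psi(\cdot+J)-\sum_jb_jG_j\Big\|\le\frac1M\sum_j\|G_j\|+\sum_{|j|>M}\|G_j\|,
$$

which tends to $0$ as $M\to\infty$. Every finite linear combination of the $G_j$ is a multiple of the difference of two such sums $\sum_jb_jG_j$. It is therefore a limit of functions

$$
c_1\phi_*'(\cdot+J_1)+c_2\phi_*'(\cdot+J_2). \tag{3.3}
$$

Now $G_j(u)$ is a positive multiple of $e^{-u^2}(e^{2u})^j$. By the Weierstrass theorem in the variable $e^{2u}$, the span of the $G_j$ is dense in $C[-1,1]$. Hence some function (3.3) is within $\varepsilon$ of $\rho'$. Integrating from $0$ to $u$ gives (3.2). □

**Theorem 3.1.** *Let $X$ be $C(\mathbf S^d)$ or $L^2$, and let $n\ge2d_s+1$. Then for every $f\in X$,*

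$$
\operatorname{dist}(f,\Phi_{\phi_*,n},X)\le\operatorname{dist}(f,\Pi_s^d,X). \tag{3.4}
$$

**Proof.** Write $P\in\Pi_s^d$ as in Lemma 2.1, and apply Lemma 3.1 to each $\rho_i$. This approximates $P$ uniformly, within $d_s\varepsilon$, by $2d_s$ neurons and a constant. The constant is one more neuron, with weight $w=0$. So $\Pi_s^d$ lies in the closure of $\Phi_{\phi_*,n}$ in $X$. □

**Corollary 3.1.** *For $r\ge0$ and $n\ge1$,*

$$
\operatorname{dist}(W_{2r}^2,\Phi_{\phi_*,n},L^2)\le Cn^{-\frac{2r}{d-1}}. \tag{3.5}
$$

**Proof.** If $n\ge3$, let $s\ge0$ be the largest integer with $2d_s+1\le n$. Then $s+1\sim n^{1/(d-1)}$ by (2.1), and (3.5) follows from (3.4) and (2.4). If $n\le2$, use $\Pi_0^d\subset\Phi_{\phi_*,n}$ and (2.4). □

## 4. Lower bound of approximation

We prove the lower bound for the larger class

$$
\mathcal R_n:=\Big\{\sum_{i=1}^n\rho_i(\langle a_i,\cdot\rangle):\ a_i\in\mathbf S^d,\ \rho_i\in L^2[-1,1]\Big\}.
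$$

This class is closed under multiplication by scalars. It contains $\Phi_{\phi,n}$ for every locally square integrable $\phi:\mathbf R\to\mathbf R$: in (1.1), write $w_i=|w_i|a_i$ with $a_i\in\mathbf S^d$, and put $\rho_i(u)=c_i\phi(|w_i|u+\theta_i)$.

**Lemma 4.1.** *Let $V\subset\mathbf R^m$, $t\in\mathbf N$ and $K>0$. Suppose that the functions $\sigma\mapsto\langle v,\sigma\rangle^t$ on $\{-1,1\}^m$, where $v\in V$, span a space $U$ of dimension at most $K^t$. Then there is $\sigma^*\in\{-1,1\}^m$ such that*

$$
\langle v,\sigma^*\rangle^2\le Kt\,|v|^2\qquad\text{for all }v\in V. \tag{4.1}
$$

**Proof.** Let $\sigma$ be uniformly distributed on $\{-1,1\}^m$, and let $(e_j)$ be an orthonormal basis of $U$ with respect to this distribution. Since $\mathbb E\sum_je_j(\sigma)^2=\dim U$, there is a point $\sigma^*$ with $\sum_je_j(\sigma^*)^2\le K^t$. By the Cauchy–Schwarz inequality, $F(\sigma^*)^2\le K^t\,\mathbb E\,F(\sigma)^2$ for every $F\in U$. In particular,

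$$
\langle v,\sigma^*\rangle^{2t}\le K^t\,\mathbb E\langle v,\sigma\rangle^{2t},\qquad v\in V. \tag{4.2}
$$

The last moment is bounded by Khintchine's inequality, whose usual proof we recall. Let $\gamma$ be a standard Gaussian vector in $\mathbf R^m$. In the expansions of $\mathbb E\langle v,\sigma\rangle^{2t}$ and $\mathbb E\langle v,\gamma\rangle^{2t}$, only the terms with all exponents even survive. These terms are nonnegative, and $\mathbb E\sigma_i^{2j}=1\le\mathbb E\gamma_i^{2j}$. Hence

$$
\mathbb E\langle v,\sigma\rangle^{2t}\le\mathbb E\langle v,\gamma\rangle^{2t}=1\cdot3\cdots(2t-1)\,|v|^{2t}\le t^t|v|^{2t},
$$

where the last step is the arithmetic–geometric mean inequality. Insert this in (4.2) and take $t$-th roots. □

**Lemma 4.2.** *Let $K=2^{(d+1)^2+2}$, and let $n,s\in\mathbf N$ satisfy $d_s\ge2Kn$. Then there is $h\in\bigoplus_{s<k\le2s}\mathbf H_k$ with $\|h\|_2=1$ and $\operatorname{dist}(h,\mathcal R_n,L^2)\ge1/\sqrt2$.*

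**Proof.** Put $t=ns$. Index the coordinates of $\mathbf R^m$ by the pairs $(k,l)$ with $s<k\le2s$ and $1\le l\le d_k$, so that $m\ge sd_s\ge2Kt$. For $\sigma\in\{-1,1\}^m$ and $g\in\mathcal R_n$, let

$$
h_\sigma:=\sum_{k,l}\sigma_{k,l}Y_{k,l},\qquad v(g):=\big(\langle g,Y_{k,l}\rangle_2\big)_{k,l}\in\mathbf R^m .
$$

Then $\|h_\sigma\|_2^2=m$, and $|v(g)|\le\|g\|_2$ by Bessel's inequality. If $g=\sum_i\rho_i(\langle a_i,\cdot\rangle)$ and $b_{i,k}:=B(\rho_i,k)$, then (2.3) gives

$$
\langle g,h_\sigma\rangle_2=\langle v(g),\sigma\rangle=\sum_{i=1}^n\sum_{k=s+1}^{2s}b_{i,k}\sum_{l=1}^{d_k}\sigma_{k,l}Y_{k,l}(a_i). \tag{4.3}
$$

The right side is a linear form in the $t$ variables $b_{i,k}$. It is also a polynomial of degree at most $2s$ in the $n(d+1)$ coordinates of $a=(a_1,\dots,a_n)$. Expanding its $t$-th power in monomials, we get

$$
\langle v(g),\sigma\rangle^t=\sum_{|\alpha|\le2st}\ \sum_{|\beta|=t}a^\alpha b^\beta\,F_{\alpha,\beta}(\sigma), \tag{4.4}
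$$

where $|\alpha|$ and $|\beta|$ are the total degrees of the multi-indices, and the functions $F_{\alpha,\beta}$ do not depend on $g$.

We count the terms. There are $\binom{2t-1}{t}\le4^t$ choices of $\beta$. By (2.1) we have $2n\le d_s/K\le(s+1)^{d-1}$, so each of the $n(d+1)$ entries of $\alpha$ takes at most

$$
2st+1=2ns^2+1\le(s+1)^{d+1}\le2^{s(d+1)}
$$

values. Thus (4.4) has at most $4^t\,2^{ns(d+1)^2}=K^t$ terms, and Lemma 4.1 applies to $V=\{v(g):g\in\mathcal R_n\}$.

Put $h=h_{\sigma^*}/\sqrt m$. For every $g\in\mathcal R_n$, (4.1) and (4.3) give

$$
\langle g,h\rangle_2^2\le\frac{Kt}{m}\|g\|_2^2\le\frac12\|g\|_2^2 .
$$

Therefore $\|h-g\|_2^2\ge1-\sqrt2\,\|g\|_2+\|g\|_2^2\ge\frac12$. □

**Theorem 4.1.** *Let $d\ge2$ and $r\ge0$. For every $n\ge1$ and every locally square integrable $\phi:\mathbf R\to\mathbf R$,*

$$
\operatorname{dist}(W_{2r}^2,\Phi_{\phi,n},L^2)\ge\operatorname{dist}(W_{2r}^2,\mathcal R_n,L^2)\ge Cn^{-\frac{2r}{d-1}}. \tag{4.5}
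$$

**Proof.** Let $s$ be the least power of $2$ with $d_s\ge2Kn$. Then $s\sim n^{1/(d-1)}$ by (2.1). With $h$ from Lemma 4.2, the function $\lambda_{2s}^{-r}h$ belongs to $W_{2r}^2$. Its distance from $\mathcal R_n$ is at least $\lambda_{2s}^{-r}/\sqrt2\sim n^{-2r/(d-1)}$. □

## 5. Conclusions and remarks

Corollary 3.1, Theorem 4.1 and (2.4) together give the main theorem of Lin et al. (2011).

**Theorem 5.1.** *The function $\phi_*$ in (3.1) is analytic, strictly increasing, sigmoidal and locally square integrable. For all $d\ge2$, $r>0$ and $n,s\in\mathbf N$ with $n\sim s^{d-1}$,*

$$
\operatorname{dist}(W_{2r}^2,\Phi_{\phi_*,n},L^2)\sim\operatorname{dist}(W_{2r}^2,\Pi_s^d,L^2)\sim n^{-\frac{2r}{d-1}}. \tag{5.1}
$$

*No locally square integrable activation function gives a better order.*

Two points of wording differ from the original. First, the activation function is there called square integrable. A sigmoidal function cannot lie in $L^2(\mathbf R)$, so this must be read locally; our lower bound covers both readings. Second, the constant in the lower bound is there said to depend only on $d$. It must also depend on $r$, since for $n=1$ approximation by constants already has error $d^{-r}$, by (2.4).

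Lin et al. also treat a class $\mathcal B^{2r}$ of Besov type. It consists of the sums $\sum_{N\ge0}Q_N$ with $Q_N\in\bigoplus_{2^N<k\le2^{N+1}}\mathbf H_k$ and $\|Q_N\|_2\le2^{-2rN}$. The same argument covers this class.

**Theorem 5.2.** *Theorem 5.1 remains true with $\mathcal B^{2r}$ in place of $W_{2r}^2$.*

**Proof.** By Parseval's identity,

$$
\operatorname{dist}(\mathcal B^{2r},\Pi_s^d,L^2)=\Big(\sum_{N\ge0:\ 2^{N+1}>s}2^{-4rN}\Big)^{1/2}\sim(s+1)^{-2r}.
$$

This takes the place of (2.4). In the proof of Theorem 4.1, $s$ is a power of $2$, so $s^{-2r}h\in\mathcal B^{2r}$, and the lower bound follows. □

We close by comparing the two proofs. The earlier lower bound parametrizes the directions by orthogonal matrices, checks a logarithmic inequality in four parameters, and invokes Maiorov's lemma. That lemma in turn needs a bound on connected components from real algebraic geometry, a count of sign patterns, and a counting argument on the discrete cube. Lemma 4.1 and the count of terms in (4.4) replace this whole chain. In the upper bound, (3.1) and Lemma 3.1 replace the theorem of Maiorov and Pinkus, and $2d_s+1$ neurons suffice in place of $3d_s$. Beyond elementary analysis and linear algebra, the proof quotes only the Weierstrass theorem and the facts on spherical harmonics listed in Section 2.
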